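\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\one}{\mathbf{1}}

\title{Two Temperatures Are Exponentially Better Than One:\\
The Computational Power of Multilevel Entropic Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which problems can be learned by a neural net whose Gibbs posterior mixes rapidly. Consider any architecture, prior, bounded loss and proposal kernel, at any inverse temperature up to the sample size. If the Metropolis chain mixes in polynomial time for all data distributions close to the true one, we show that an efficient statistical query algorithm attains the excess risk bound of the posterior, up to constants. For polynomially large samples, at the temperature that optimizes this bound, mixing under the true distribution alone is enough. Statistical query lower bounds therefore give mixing time lower bounds that no overparameterization or choice of prior can avoid. We then show that the multi-scale Gibbs posterior of Asadi and Abbe escapes this limit with only two temperatures. For every polynomial-time algorithm that identifies a target from examples, there is a net on which their multilevel Metropolis algorithm samples the two-level posterior in polynomial time from any initialization, at temperatures where their chained bound gives excess risk $\mathrm{poly}/\sqrt n$. For parities this is an unconditional exponential separation between multilevel and single-level entropic training.
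\end{abstract}

\section{Introduction}

We compare the computational power of two ways of training a neural net by sampling. The first draws the weights from the Gibbs posterior. With $n$ examples, inverse temperature $\beta$ and a comparator of description length $\kappa$, its excess risk is at most $\kappa/\beta+\beta/(8n)$, a bound that is useful when $\kappa\ll\beta\ll n$. The second is due to Asadi and Abbe \cite{AA19}. From the technique of chaining mutual information \cite{AAV18}, they derived a posterior with one temperature per layer, together with a multilevel Metropolis algorithm for simulating it, and proposed this as an alternative to backpropagation. Their guarantees are statistical and leave the running time open. It has not been known how much can be learned efficiently in this way, or whether several temperatures accomplish anything that one cannot.

Our first result limits what one temperature can do. If $\beta\le n$ and the Metropolis chain mixes rapidly, then the excess risk bound of the posterior is attained, up to constants, by an efficient statistical query (SQ) algorithm (Section \ref{sec:sq}). Nothing is assumed about the architecture, the prior or the proposal. It follows that a problem which is hard for SQ algorithms has \emph{no} rapidly mixing landscape at these temperatures (Section \ref{sec:slow}). This applies to Langevin dynamics as well.

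The result cannot be obtained by simulating the run of the chain. The empirical risk enters the energy with fluctuations of order $\beta/\sqrt n$, which are large at the optimal choice $\beta\asymp\sqrt{n\kappa}$, so it cannot be replaced by the statistical risk. Moreover, the chain may evaluate the empirical risk far more than $n$ times, and those values may determine the training set. We simulate a different chain, which redraws the training set from a tilted distribution at every step. That chain need not mix. However, it becomes locally stationary, and rapid mixing of the original chain then forces its state to be a posterior sample.

Our second result is that two temperatures remove the limitation (Section \ref{sec:multi}). The chained bound charges a layer for its information only in proportion to its effect on the loss. A layer with little effect may therefore be cold enough to store the training set. Once marginalized, that layer creates a potential which leads the warm layer to the target. This lets the algorithm of \cite{AA19}, without modification, carry out computations such as Gaussian elimination while keeping its statistical guarantee.

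For parities on $D$ bits, with polynomially large $n$ and nearly uniform inputs, the results are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Posterior & Entropic excess risk bound & Mixing time\\
\hline
one temperature, $\kappa\ll\beta\le n$ & $\kappa/\beta+\beta/(8n)$ & $2^{\Omega(D)}$ for every net\\
one temperature, $\beta\ge CnD\log D$ & vacuous & polynomial for some net\\
two temperatures & $\mathrm{poly}(D)/\sqrt n$ & polynomial for some net\\
\hline
\end{tabular}
\end{center}

\paragraph{Further related literature}
Risk bounds for the Gibbs posterior come from PAC-Bayesian theory \cite{Cat07} and from the mutual information bound \cite{RZ16,XR17}; see \cite{ST22,VH26} for neural nets. The advantage of the multi-scale posterior shown in \cite{AA20} is a comparison between two upper bounds on the risk.

The SQ model is due to Kearns \cite{Kea98}, and the lower bound argument we use is from \cite{Kea98,BFJ94}. Markov chain methods driven by population averages are SQ algorithms \cite{FGR17}, but this does not cover chains that reuse a fixed sample. The distinction is real for gradient descent, which can emulate all efficient learners when its gradients are precise and has the power of SQ when they are coarse \cite{AS20,AKM21}. We take from those works the idea of storing examples in weights and processing them with a frozen subnetwork. Our construction must also work in equilibrium and from every initialization. Its voting step follows the subsample-and-aggregate method \cite{NRS07}, and the resulting separation is akin to the one between central and local privacy in \cite{KLN11}.

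Lower bounds on mixing times in inference, starting with \cite{Jer92}, generally treat one energy function at a time. The Franz--Parisi criterion of \cite{BEH22} relates free energy barriers for the natural energy of Gaussian additive models to low-degree hardness, and \cite{CMZ25} relates a variant of that criterion to SQ hardness. Our bounds quantify over all energies that are sums of bounded per-example losses. The proofs use planting \cite{AC08}, locally stationary distributions \cite{LMR24}, and the Lindeberg method \cite{Cha06}.

\paragraph{Notation}
The training set $S=(Z_1,\dots,Z_n)$ is i.i.d.\ from a distribution $\mu$ on $\Z$. The weight set $\W$ is finite unless stated otherwise, the prior $Q$ has full support, and the loss is $\ell:\W\times\Z\to[0,1]$. We write $L_\mu(w)$ and $L_S(w)$ for the statistical and empirical risks, and $L_\mu(V)$, $L_S(V)$ for their averages under a distribution $V$ on $\W$. Relative entropy is $D(\cdot\|\cdot)$, total variation distance is $\TV$, and logarithms are natural. The letters $C,c$ denote positive absolute constants.

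\section{Preliminary: Entropic training and its cost}\label{sec:prelim}

The Gibbs posterior at inverse temperature $\beta$ is
\[
\pi_S(w)=\frac{\omega_S(w)}{\Omega_S},\qquad \omega_S(w)=Q(w)e^{-\beta L_S(w)},\qquad \Omega_S=\sum_w\omega_S(w).
\]
For $W\sim\pi_S$ and every $V$, the argument of \cite[Appendix D]{AA19} gives
\begin{equation}\label{eq:gibbs}
\E L_\mu(W)\le L_\mu(V)+\frac{D(V\|Q)}{\beta}+\frac{\beta}{8n}.
\end{equation}
Let $K$ be any proposal kernel that does not depend on $S$. The Metropolis--Hastings chain for $\pi_S$ has Dirichlet form
\[
\cE_S(f)=\frac1{2\Omega_S}\sum_{w,w'}\Phi_S(w,w')\,(f(w)-f(w'))^2,
\]
where $\Phi_S(w,w')=\min\{\omega_S(w)K(w,w'),\ \omega_S(w')K(w',w)\}$. Its \emph{relaxation time} $\trel(S)$ is the least $R$ such that $\Var_{\pi_S}f\le R\,\cE_S(f)$ for all $f$. The mixing time from the worst initial state is at least $(\trel-1)\log2$ \cite[Theorem 12.5]{LP17}. We call $(\W,Q,\ell,K,\beta,n)$ a \emph{single-level scheme}.

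For two levels, let $\W=\W_1\times\W_2$ carry the uniform prior. The posterior of \cite{AA19} with temperature vector $(a_1,a_2)$ minimizes
\[
\E L_S(W)+a_1D(P_{W_1|S}\|Q_{W_1}|P_S)+a_2D(P_{W|S}\|Q|P_S),
\]
and is given by
\begin{equation}\label{eq:two}
P^\star_S(w_2|w_1)\propto e^{-L_S(w_1,w_2)/a_2},\qquad
P^\star_S(w_1)\propto\Big(\sum_{v}e^{-L_S(w_1,v)/a_2}\Big)^{\frac{a_2}{a_1+a_2}}.
\end{equation}
Suppose that $\ell$ is uniformly within $\alpha$ of a $[0,1]$-valued loss that depends on $w$ only through $w_1$. Applying the mutual information bound to the two links of the chaining sum bounds the expected generalization error by
\[
\sqrt{I(S;W_1)/(2n)}+\alpha\sqrt{2I(S;W)/n}.
\]
As in \cite[Theorem 2]{AA19}, bounding each square root by a tangent line then gives, for every $\mu$,
\begin{equation}\label{eq:chained}
\E L_\mu(W)-\min_wL_\mu(w)\le a_1\log|\W_1|+\frac1{8a_1n}+a_2\log|\W|+\frac{\alpha^2}{2a_2n}.
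\end{equation}

One iteration of the \emph{multilevel Metropolis algorithm} \cite[Algorithm 2]{AA19} goes as follows. Draw a symmetric proposal $\widehat w_1$ from the current $w_1$. Starting from the last inner state, run a Metropolis chain $v_1,\dots,v_{T'}$ for $P_S^\star(\cdot|w_1)$, and report the pair $(w_1,v_{T'})$. Then accept $\widehat w_1$ with probability equal to the minimum of $1$ and
\begin{equation}\label{eq:ratio}
\Big(\frac1{T'}\sum_{i=1}^{T'}e^{-(L_S(\widehat w_1,v_i)-L_S(w_1,v_i))/a_2}\Big)^{\frac{a_2}{a_1+a_2}}.
\end{equation}

An \emph{SQ algorithm} with tolerance $\tau$ sees no examples. It adaptively submits functions $\varphi:\Z\to[0,1]$ and receives arbitrary numbers within $\tau$ of $\E_\mu\varphi$. When we count its operations, drawing from $Q$ or $K$ and evaluating the Hastings ratio
\[
\mathsf h(w,w')=\frac{Q(w')K(w',w)}{Q(w)K(w,w')}
\]
each count as one operation.

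\section{From rapid mixing to statistical queries}\label{sec:sq}

Let $\varepsilon=\beta/n$. For $w\in\W$, define the tilted data distribution
\[
\mu_w(\mathrm dz)\propto e^{-\varepsilon\ell(w,z)}\mu(\mathrm dz).
\]
Its density with respect to $\mu$ lies in $[e^{-\varepsilon},e^{\varepsilon}]$. At the temperature that optimizes (\ref{eq:gibbs}), this density is $1+O(\sqrt{\kappa/n})$, where $\kappa=D(V\|Q)$. If the labels are a function of the inputs, tilting changes only the input distribution.

\begin{theorem}\label{thm:main}
Consider a single-level scheme with $1\le\beta\le n$. Let $R\ge1$, $\zeta\in(0,1]$ and $u=\log(12/\zeta)$. There is an SQ algorithm with $O_\zeta(R^2\beta^3)$ queries, inverse tolerance $O_\zeta(nR^2\beta^3)$ and $\mathrm{poly}(R,n,1/\zeta)$ operations which has the following property. If
\begin{equation}\label{eq:hyp}
\pr_{S\sim\mu_w^{\otimes n}}[\trel(S)\le R]\ge\zeta\qquad\text{for all }w\in\W,
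\end{equation}
then for every $V$, with probability at least $\zeta/2$, its output $W$ satisfies
\begin{equation}\label{eq:tiltedrisk}
L_{\mu_W}(W)\le L_{\mu_W}(V)+\frac{D(V\|Q)+u}{\beta}+\sqrt{\frac{2u}n},
\end{equation}
and hence
\begin{equation}\label{eq:risk}
L_\mu(W)\le L_\mu(V)+\frac{D(V\|Q)+2u}{\beta}+\frac\beta n.
\end{equation}
\end{theorem}

None of these bounds depends on the size of the net. The success probability can be increased by repeating the algorithm and querying the risks of the outputs.

\begin{algorithm}
\caption{Metropolis with a redrawn training set}\label{alg}
\begin{algorithmic}[1]
\Require A single-level scheme and a time horizon $T$.
\State Draw $w\sim Q$, $t\sim\mathrm{Unif}[0,T]$ and $J\sim\mathrm{Poisson}(t)$
\For{$j=1$ to $J$}
\State Draw $w'\sim K(w,\cdot)$
\State Draw $\Delta_1,\dots,\Delta_n$ i.i.d.\ with the law of $\ell(w',Z)-\ell(w,Z)$, where $Z\sim\mu_w$\label{line}
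\State Set $w\gets w'$ with probability $\min\{1,\mathsf h(w,w')e^{-\varepsilon\sum_i\Delta_i}\}$
\EndFor
\State \textbf{return} $w$
\end{algorithmic}
\end{algorithm}

\noindent{\it Proof outline.} Line \ref{line} of Algorithm \ref{alg} needs only a one-dimensional distribution, which statistical queries provide. The chain is reversible, and its Dirichlet form is an average of the forms $\cE_S$. It starts within relative entropy $\beta$ of equilibrium, so at a random time the square root of its density has little Dirichlet energy. By (\ref{eq:hyp}), that density is then nearly constant under $\pi_S$ for many sets $S$. For those sets, the output is nearly a sample from $\pi_S$. The complete proof is in Appendix \ref{app:main}.

\begin{remark}\normalfont
A sufficiently reliable mixing guarantee under $\mu$ itself implies (\ref{eq:hyp}). Indeed, $D(\mu_w^{\otimes n}\|\mu^{\otimes n})\le\beta^2/(8n)$. By data processing, $\pr_{\mu^{\otimes n}}[\trel>R]\le e^{-\beta^2/n-2}$ therefore gives (\ref{eq:hyp}) with $\zeta=1/2$.
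\end{remark}

When the sample is polynomially larger than the net, mixing on typical samples from $\mu$ is enough. In that case the whole law of the trained weights can be simulated.

\begin{theorem}\label{thm:fixed}
Consider a single-level scheme with $1\le\beta\le n$ and $|\W|\ge2$, and let $q=\lceil\log|\W|\rceil$. For $R\ge1$ and $\delta\in(0,1)$, there is an SQ algorithm whose number of queries, inverse tolerance and number of operations are $\mathrm{poly}(R,n,q,1/\delta)$, and whose output $W$ satisfies, for every $\mu$ and $S\sim\mu^{\otimes n}$,
\[
\TV\big(P_W,\ \E\,\pi_S\big)\le\pr[\trel(S)>R]+\delta+\frac{C\beta^3q^4}{n^2}.
\]
\end{theorem}

For $\beta=\sqrt{n\kappa}$ the last term is $C\kappa^{3/2}q^4/\sqrt n$. It does not involve $R$, which may be much larger than $n$.

\medskip
\noindent{\it Proof outline.} We approximate $\log\trel$ by a smooth function of the energy landscape. The Lindeberg method then transfers rapid mixing from $\beta L_S$ to a Gaussian landscape with the same mean and covariance. A Gaussian landscape can be generated one point at a time from statistical queries. The complete proof is in Appendix \ref{app:fixed}.

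\section{Slow mixing for every architecture}\label{sec:slow}

Let $f_1,\dots,f_M:\mathcal X\to\{\pm1\}$ be orthogonal under an input distribution $P$. A scheme with constant loss may mix instantly, so we must require that the scheme be able to learn these targets.

\begin{definition}[Adequate scheme]\label{def:adequate}
A scheme is \emph{adequate} for $f_1,\dots,f_M$ if there are classifiers $g_w:\mathcal X\to\{\pm1\}$ and a number $\ell_0$ such that
\begin{enumerate}[(i)]
\item $\ell(w,(x,y))\ge\ell_0+\frac14\one[g_w(x)\ne y]$ for all $w,x,y$;
\item for each $i$, the set $G_i=\{w:\ \ell(w,(x,f_i(x)))\le\ell_0+\frac1{200}\text{ for all }x\}$ has $Q(G_i)\ge e^{-\beta/200}$.
\end{enumerate}
\end{definition}

Condition (i) says that mistakes are penalized. Condition (ii) says that the net can represent each target with a small complexity term in (\ref{eq:gibbs}).

\begin{theorem}\label{thm:slow}
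Consider an adequate single-level scheme with $1\le\beta\le n$, and let $R\ge1$.
\begin{enumerate}[(a)]
\item For all but $CR^6n^{11}$ indices $i$, there is an input distribution $P'$ with $e^{-\beta/n}\le\mathrm dP'/\mathrm dP\le e^{\beta/n}$ such that a training set drawn from $P'$ and labeled by $f_i$ has $\trel(S)>R$ with probability at least $0.99$.
\item If $\beta^3\lceil\log|\W|\rceil^4\le cn^2$, then for all but $(2Rn)^C$ indices $i$ this holds with $P'=P$.
\end{enumerate}
\end{theorem}

The obstruction belongs to the posterior itself and affects other dynamics too.

\begin{proposition}\label{prop:other}
\begin{enumerate}[(a)]
\item Fix a graph on $\W$ of maximum degree $\Delta$. Theorem \ref{thm:slow} holds, with lower bound $R/\Delta$, for every $\pi_S$-reversible chain that moves along its edges, however the transition probabilities depend on $S$.
\item Let $\W=[0,1]^m$, and suppose that the log-density of the prior and all the functions $\beta\ell(\cdot,z)$ are $G$-Lipschitz, with $G\ge1$. Then Theorem \ref{thm:slow}(a) holds, with lower bound $cR/(mG)^2-1$, for the Poincar\'e constant of $\pi_S$, that is, for the relaxation time of reflected Langevin dynamics.
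\end{enumerate}
\end{proposition}

Both results are proved in Appendix \ref{app:slow}.

\section{Multilevel training in polynomial time}\label{sec:multi}

\begin{definition}[Identifiable family]
Let $f_\theta:\{\pm1\}^D\to\{\pm1\}$ for $\theta\in\{\pm1\}^p$, and let $\mathcal P$ be a set of distributions on $\{\pm1\}^D$. The family is \emph{identifiable with size $s$} if there is an algorithm $A$ such that the following hold.
\begin{enumerate}[(i)]
\item Given $n_0$ independent inputs, each with a law in $\mathcal P$, and their labels under $f_\theta$, the algorithm returns $\theta$ with probability at least $0.99$.
\item Both $A$ and $(\theta,x)\mapsto f_\theta(x)$ have Boolean circuits of size at most $s$, and $s\ge\max\{D,p,n_0\}$.
\end{enumerate}
\end{definition}

We let each input carry a tag $t\in\{1,\dots,n\}$ that does not affect its label. A learner can attach uniform tags itself. A distribution of examples $z=(t,x,y)$ is \emph{admissible} if each tag has probability in $[\frac1{3n},\frac3n]$, the law of $x$ given each tag lies in $\mathcal P$, and $y=f_\theta(x)$ for some $\theta$.

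\begin{theorem}\label{thm:multi}
For every family that is identifiable with size $s$ and every $\delta\in(0,\frac12)$, there is $\kappa\le\mathrm{poly}(s,\log\frac1\delta)$ such that the following holds whenever $\kappa\le\beta\le n$. There are a ReLU net of size $\mathrm{poly}(n)$ with $\ell_1$ loss and two layers of trainable $\pm1$ weights, a temperature vector with $a_1+a_2=1/\beta$, and symmetric proposals that change at most one weight, such that:
\begin{enumerate}[(a)]
\item The chained excess risk bound (\ref{eq:chained}), valid for every data distribution, is at most $\kappa/\beta+\beta/(4n)$.
\item For every admissible distribution, with probability at least $1-\delta$ over $S$, the posterior $P_S^\star$ gives mass at least $1-\delta$ to nets that classify exactly as $f_\theta$ does.
\item On the same event, from every initialization, the multilevel Metropolis algorithm produces in time $\mathrm{poly}(n)$ a sample whose law is within total variation $\delta$ of $P^\star_S$.
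\end{enumerate}
\end{theorem}

\noindent{\it Proof outline.} The second layer is a memory indexed by tags. It changes the loss by only $O(\kappa/\beta)$, so (\ref{eq:chained}) allows it to be cold enough to record examples. A frozen subnetwork applies $A$ to disjoint blocks of this memory and slightly rewards the first layer for agreeing with the results. The reward per block is too weak to corrupt the memory, but its sum over the blocks guides the first layer. The first layer holds two candidate hypotheses and predicts with one of them. The other is free to follow the guidance, so local minima of the classification error cannot trap the chain. The complete proof is in Appendix \ref{app:multi}.

\begin{corollary}[Exponential separation]\label{cor:sep}
Consider the $2^D$ parities on $D$ bits. Call a distribution of $(t,x)$ \emph{nearly uniform} if its density with respect to the uniform distribution lies in $[1/3,3]$. There is a polynomial $\kappa(D)$ such that, for large $D$ and $\kappa(D)\le n\le2^{D/50}$:
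\begin{enumerate}[(a)]
\item There is a two-level posterior with excess risk bound $2\sqrt{\kappa(D)/n}$ which, for every parity and every nearly uniform distribution, satisfies Theorem \ref{thm:multi}(b) and (c) with $\delta=0.01$.
\item For every adequate single-level scheme with $\beta\le n$, and all but a fraction $2^{-D/2}$ of the parities, there is a nearly uniform distribution under which $\trel(S)>2^{D/24}$ with probability at least $0.99$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mathcal P$ consist of the laws with density in $[1/9,9]$. Under each of them, two distinct parities disagree with probability at least $1/18$. Gaussian elimination on $n_0=13D+100$ examples therefore fails with probability at most $2^D(17/18)^{n_0}<0.01$. Part (a) is Theorem \ref{thm:multi} with $\beta=\sqrt{n\kappa}$. Part (b) is Theorem \ref{thm:slow}(a) with $R=2^{D/24}$.
\end{proof}

The restriction $\beta\le n$ is sharp up to a factor $O(D\log D)$.

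\begin{proposition}\label{prop:cold}
For $n\ge\kappa(D)$ and $\beta\ge CnD\log D$, there is an adequate single-level scheme for parities, on a net of polynomial size, whose mixing time is $\mathrm{poly}(n)$ with probability at least $0.99$, for every parity and every nearly uniform distribution.
\end{proposition}

Thus, at one temperature, the computation requires a value of $\beta$ at which (\ref{eq:gibbs}) no longer certifies learning. A temperature vector meets both requirements at once.

\begin{remark}\normalfont
Our lower bounds concern mixing from the worst initial state. They do not exclude that a slowly mixing chain finds good weights from a particular start. The net of Theorem \ref{thm:multi} is built for the algorithm $A$, as are the nets in \cite{AS20,AKM21}, and we make no efficiency claim for standard architectures. We also do not know whether Theorem \ref{thm:slow}(b) holds for all $\beta\le n$ and all net sizes.
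\end{remark}

\appendix

\section{Proof for the redrawn chain}\label{app:main}

Let $\bar\Omega=\E_{\mu^{\otimes n}}\Omega_S\le1$, and define the probability measures
\[
\rho(w)=\frac{\E_{\mu^{\otimes n}}\omega_S(w)}{\bar\Omega}=\frac{Q(w)\big(\E_\mu e^{-\varepsilon\ell(w,Z)}\big)^n}{\bar\Omega},
\qquad
\widetilde P(\mathrm dS)=\frac{\Omega_S}{\bar\Omega}\,\mu^{\otimes n}(\mathrm dS).
\]
The measure $\omega_S(w)\mu^{\otimes n}(\mathrm dS)/\bar\Omega$ factors in two ways:
\begin{equation}\label{eq:factor}
\rho(w)\,\mu_w^{\otimes n}(\mathrm dS)=\pi_S(w)\,\widetilde P(\mathrm dS).
\end{equation}

\begin{lemma}\label{lem:local}
Run Algorithm \ref{alg}, with random time $t$ and output $W$, and then draw $S\sim\mu_W^{\otimes n}$. Let $\nu_{t,S}$ be the conditional law of $W$ given $(t,S)$. Then
\[
\E\big[\one[\trel(S)\le R]\ \TV(\nu_{t,S},\pi_S)^2\big]\le\frac{R\beta}{4T}.
\]
\end{lemma}

\begin{proof}
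For $w'\ne w$, one step of the algorithm has transition probability
\[
\bar P(w,w')=\E_{S\sim\mu_w^{\otimes n}}\frac{\Phi_S(w,w')}{\omega_S(w)}.
\]
By (\ref{eq:factor}), $\rho(w)\bar P(w,w')=\E_{\widetilde P}[\Phi_S(w,w')/\Omega_S]$, which is symmetric. Hence $\bar P$ is reversible for $\rho$, and its Dirichlet form is
\begin{equation}\label{eq:avg}
\bar\cE=\E_{\widetilde P}\,\cE_S.
\end{equation}

Let $h_t$ be the density, with respect to $\rho$, of the continuous-time chain at time $t$. Since $h_0=Q/\rho\le e^\beta$, we have $D(h_0\rho\|\rho)\le\beta$. The inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ gives
\[
-\frac{\mathrm d}{\mathrm dt}D(h_t\rho\|\rho)=\frac12\sum_{w,w'}\rho(w)\bar P(w,w')\,(h_t(w)-h_t(w'))\log\frac{h_t(w)}{h_t(w')}\ge4\bar\cE(\sqrt{h_t}).
\]
Integrating over $[0,T]$, we obtain $\E_t\,\bar\cE(\sqrt{h_t})\le\beta/(4T)$.

Fix $t$ and let $m_S=\E_{\pi_S}h_t$. By (\ref{eq:factor}), the law of $S$ is $m_S\widetilde P(\mathrm dS)$, and $\nu_{t,S}=h_t\pi_S/m_S$. The standard comparison of total variation with Hellinger affinity gives
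\[
\Var_{\pi_S}\sqrt{h_t}=m_S\Big(1-\Big(\sum_w\sqrt{\nu_{t,S}(w)\pi_S(w)}\Big)^2\Big)\ge m_S\,\TV(\nu_{t,S},\pi_S)^2.
\]
When $\trel(S)\le R$, the left side is at most $R\,\cE_S(\sqrt{h_t})$. Integrate against $\widetilde P$, apply (\ref{eq:avg}), and average over $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $\delta=\zeta/12=e^{-u}$ and $T=R\beta/(4\delta^2)$.

\emph{Risk of the exact algorithm.} Let $(W,S)$ be as in Lemma \ref{lem:local}. Jensen's inequality gives $\Omega_S\ge\exp(-\beta L_S(V)-D(V\|Q))$. So, for every $S$, the set
\[
B_S=\Big\{w:\ L_S(w)>L_S(V)+\frac{D(V\|Q)+u}\beta\Big\}
\]
has $\pi_S(B_S)\le\delta$. By Lemma \ref{lem:local} and the Cauchy--Schwarz inequality,
\[
\pr[\trel(S)\le R,\ W\in B_S]\le2\delta.
\]
Conditioning on $W$ and using (\ref{eq:hyp}) gives $\pr[\trel(S)\le R]\ge\zeta$. Therefore $W\notin B_S$ with probability at least $\zeta-2\delta$.

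Given $W$, the examples are i.i.d.\ from $\mu_W$. By Hoeffding's inequality,
\[
L_{\mu_W}(W)-L_{\mu_W}(V)\le L_S(W)-L_S(V)+\sqrt{2u/n}
\]
except with probability $\delta$. Thus (\ref{eq:tiltedrisk}), which is an event about $W$ alone, has probability at least $\zeta-3\delta$.

As the tilting parameter goes from $0$ to $\varepsilon$, the derivative of the mean of a $[0,1]$-valued function is a covariance of absolute value at most $1/4$. Replacing $\mu_W$ by $\mu$ therefore changes each risk in (\ref{eq:tiltedrisk}) by at most $\varepsilon/4$. Together with $\sqrt{2u/n}\le u/\beta+\beta/(2n)$, this yields (\ref{eq:risk}).

\emph{Implementation by queries.} Stop the algorithm after at most $J_0=\lceil T/\delta\rceil$ steps. This changes its output with probability at most $\delta$.

Next, round each $\Delta_i$ down to a multiple of $\eta=\delta/(J_0\beta)$. The acceptance probability is a $1$-Lipschitz function of $\varepsilon\sum_i\Delta_i$, so it changes by at most $\beta\eta=\delta/J_0$.

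The rounded difference has at most $4/\eta$ values. For each value, query $e^{-\varepsilon\ell(w,z)}$ times the indicator that the rounded difference takes that value. The exact answers sum to at least $e^{-1}$. Replace negative answers by zero and normalize. This gives the required law within total variation $C\tau/\eta$. With $\tau=\delta\eta/(CnJ_0)$, the joint law of the $n$ draws changes by at most $\delta/J_0$.

Coupling the two algorithms step by step, their outputs differ with probability at most $3\delta$. The success probability is thus at least $\zeta-6\delta=\zeta/2$. There are at most $4J_0/\eta$ queries, and $J_0=O_\zeta(R\beta)$ gives the stated bounds.
\end{proof}

\section{Universality of the relaxation time}\label{app:fixed}

For any $U\in\mathbb R^\W$, define $\omega_U=Qe^{-U}$, and define $\Omega_U$, $\pi_U$, $\Phi_U$ and $\trel(U)$ as before. We may assume that the graph of pairs with $K(w,w')K(w',w)>0$ is connected. Otherwise $\trel$ is always infinite and Theorem \ref{thm:fixed} is trivial.

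\begin{lemma}\label{lem:smooth}
There is a smooth $\Psi:\mathbb R^\W\to\mathbb R$ with $\log\trel\le\Psi\le\log\trel+2$ whose directional derivatives satisfy $|\partial_Y^j\Psi|\le Cq^{j-1}\|Y\|_\infty^j$ for $j=1,2,3$.
\end{lemma}

\begin{proof}
On the edges of the graph, put
\[
a_U(w,w')=\Big(\frac1{\omega_U(w)K(w,w')}+\frac1{\omega_U(w')K(w',w)}\Big)^{-1},
\]
and let $a_U$ vanish elsewhere. Then $\Phi_U/2\le a_U\le\Phi_U$. On the space of functions with sum zero, consider the positive definite forms
\[
\mathsf A(f)=\frac12\sum_{w,w'}a_U(w,w')(f(w)-f(w'))^2,\qquad
\mathsf B(f)=\frac12\sum_{w,w'}\frac{\omega_U(w)\omega_U(w')}{\Omega_U}(f(w)-f(w'))^2,
\]
and identify them with symmetric matrices. Since $\mathsf B(f)=\Omega_U\Var_{\pi_U}f$, the largest eigenvalue of $\mathsf A^{-1}\mathsf B$ lies in $[\trel,2\trel]$. Set
\[
\Psi=\frac1q\log\Theta,\qquad\Theta=\mathrm{tr}\,(\mathsf A^{-1}\mathsf B)^q.
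\]
The bounds on $\Psi$ follow from $|\W|^{1/q}\le e$.

Let $\|Y\|_\infty\le1$ and $j\le3$. The $j$-th derivative in direction $Y$ of each weight in the two forms is, in absolute value, at most $C$ times that weight. Hence $-C\mathsf A\preceq\partial_Y^j\mathsf A\preceq C\mathsf A$, and likewise for $\mathsf B$. It follows that
\[
\partial_Y^j(\mathsf A^{-1})=\mathsf A^{-1/2}E_j\mathsf A^{-1/2},\qquad
\partial_Y^j\mathsf B=\mathsf B^{1/2}E_j'\mathsf B^{1/2},\qquad\|E_j\|,\|E_j'\|\le C.
\]
Thus $\partial_Y^j\Theta$ is a sum of $O(q^j)$ traces. Each is the trace of a product of $2q$ copies of $\mathsf N=\mathsf A^{-1/2}\mathsf B^{1/2}$ or its transpose, and at most three matrices of norm at most $C$. H\"older's inequality for Schatten norms bounds each trace by $C\|\mathsf N\|_{2q}^{2q}=C\Theta$. So $|\partial_Y^j\Theta|\le Cq^j\Theta$, and therefore $|\partial_Y^j\log\Theta|\le Cq^j$.
\end{proof}

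\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Write $U=\beta L_S=\beta L_\mu+\sum_iY_i$, where $Y_i=\varepsilon(\ell(\cdot,Z_i)-L_\mu)$. Let $Y_i'$ be independent centered Gaussian vectors with the same covariance, and let $X=\beta L_\mu+\sum_iY_i'$. We have $\|Y_i\|_\infty\le\varepsilon$ and $\E\|Y_i'\|_\infty^3\le C\varepsilon^3q^{3/2}$.

Suppose that $|\partial_Y^3F|\le Cq^2\|Y\|_\infty^3$ everywhere. Replace the $Y_i$ by the $Y_i'$ one at a time and expand to second order. The first two moments agree, so
\begin{equation}\label{eq:lind}
|\E F(U)-\E F(X)|\le Cn\varepsilon^3q^{7/2}\le C\beta^3q^4/n^2.
\end{equation}
We use this twice. Taking $F(U)=\pi_U(E)$ for $E\subseteq\W$ bounds $\TV(\E\pi_U,\E\pi_X)$ by the right side of (\ref{eq:lind}). Next take $F=\chi(\Psi-\log R-2)$, where $\chi$ is a fixed smooth increasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Lemma \ref{lem:smooth} gives
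\[
\pr[\trel(X)>e^3R]\le\pr[\trel(S)>R]+C\beta^3q^4/n^2.
\]

Let $X'$ be $X$ plus independent $\mathcal N(0,\eta^2)$ noise in each coordinate, where $\eta=\delta/\sqrt{2(q+\log(2/\delta))}$. Except with probability $2\delta$, we have $\|X'-X\|_\infty\le\delta$ and $\|X'\|_\infty\le X_0$, for some $X_0=\mathrm{poly}(n,q,1/\delta)$. On this event,
\[
\TV(\pi_{X'},\pi_X)\le C\delta,\qquad \trel(X')\le e^2\trel(X),\qquad Q\le e^{2X_0}\pi_{X'}.
\]
If also $\trel(X)\le e^3R$, the continuous-time Metropolis chain for $X'$, started from $Q$, is within $\delta$ of $\pi_{X'}$ at time $T=CR(X_0+\log\frac1\delta)$. Except with probability $\delta$, it inspects at most $J_0=1+\lceil T/\delta\rceil$ coordinates of $X'$.

We generate these coordinates as they are requested. Given the past, a new coordinate has the usual conditional Gaussian law. That law depends only on the values already seen and on the means and covariances of the requested coordinates. The queries $\ell(w,\cdot)$ and $\ell(w,\cdot)\ell(w',\cdot)$ give those means and covariances to within $C\beta^2\tau$.

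The true covariance matrix is at least $\eta^2I$. So for inverse-polynomially small $\tau$, as long as the values seen are bounded by $X_0$, the estimated conditional mean and variance have error at most $\tau\,\mathrm{poly}(J_0,X_0,\beta,1/\eta)$. The true conditional variance is at least $\eta^2$. An inverse-polynomial $\tau$ therefore makes each conditional law accurate to total variation $\delta/J_0$. Adding the errors and rescaling $\delta$ completes the proof.
\end{proof}

\section{Proofs of the mixing time lower bounds}\label{app:slow}

Let $\mu_i$ be the law of $(x,f_i(x))$ with $x\sim P$. The following lemma is standard \cite{Kea98,BFJ94}.

\begin{lemma}\label{lem:sq}
Consider an SQ algorithm with $k$ queries of tolerance $\tau$. Suppose that for each $i\in I$, and every valid oracle for $\mu_i$, it outputs a classifier of error at most $1/4$ with probability at least $\zeta$. Then $|I|\le(k/\tau^2+4)/\zeta$.
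\end{lemma}

\begin{proof}
Let $\mu_0$ have inputs from $P$ and independent uniform labels. Let the oracle for $\mu_i$ answer $\E_{\mu_0}\varphi$ whenever this is valid. Since
\[
\E_{\mu_i}\varphi-\E_{\mu_0}\varphi=\tfrac12\E_P\big[f_i(x)(\varphi(x,1)-\varphi(x,-1))\big],
\]
Bessel's inequality shows that this answer is invalid for at most $1/\tau^2$ indices. For fixed internal randomness, all but $k/\tau^2$ indices therefore lead to the same output. By Bessel's inequality again, that output has error at most $1/4$ for at most four indices. Now average over the randomness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
If $w\in G_i$ then $g_w=f_i$. So the sets $G_i$ are disjoint, and $M\le e^{\beta/200}$. We may therefore assume that $\beta$, and hence $n$, exceeds a large absolute constant.

(a) If the conclusion fails for $i$, then (\ref{eq:hyp}) holds for $\mu=\mu_i$ with $\zeta=0.01$. Apply Theorem \ref{thm:main} with $V=Q(\cdot\,|G_i)$. With probability at least $0.005$, inequality (\ref{eq:tiltedrisk}) and adequacy give
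\begin{equation}\label{eq:slack}
\tfrac14\,\mu_W[g_W(x)\ne y]\le\frac1{200}+\frac1{200}+\frac u\beta+\sqrt{\frac{2u}n}\le0.02.
\end{equation}
Since $\mu\le e\,\mu_W$, the error under $\mu$ is at most $0.08e<1/4$. Here $k/\tau^2=O(R^6\beta^9n^2)$, so Lemma \ref{lem:sq} proves the claim.

(b) Let $g_w$ have error greater than $1/4$ under $\mu_i$. Since $1-e^{-\varepsilon/4}\ge\varepsilon/5$ for $\varepsilon\le1$,
\[
\E\,e^{-\beta(L_S(w)-\ell_0)}\le(1-\varepsilon/20)^n\le e^{-\beta/20}.
\]
Adequacy gives $\Omega_S\ge e^{-\beta\ell_0-\beta/100}$. Thus $\E\pi_S$ puts mass at most $e^{-\beta/25}\le0.001$ on such $w$.

Suppose that $\pr[\trel>R]<0.99$. Apply Theorem \ref{thm:fixed} with $\delta=0.002$, taking $c$ so small that its last term is at most $0.002$. The resulting algorithm has error at most $1/4$ with probability at least $0.005$. Since $q\le n$, its complexity is polynomial in $R$ and $n$, and Lemma \ref{lem:sq} applies.
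\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:other}]
(a) A reversible chain has stationary flow at most $\min\{\pi_S(w),\pi_S(w')\}$ along an edge. The Metropolis chain that proposes each neighbor with probability $1/\Delta$ has flow exactly $1/\Delta$ times this minimum. Compare the Dirichlet forms.

(b) Consider the grid of spacing $h=1/\lceil G\sqrt m\rceil$. In each cell, the log-prior and $\beta\ell(\cdot,z)$ vary by at most $1$. Let $[w]$ be obtained by rounding the coordinates of $w$, independently and without bias, to adjacent grid values.

Define a finite scheme on the grid with the same loss, with prior equal to the law of $[w]$ for $w\sim Q$, and with each neighbor proposed with probability $1/(2m)$. It satisfies Definition \ref{def:adequate} with $\ell_0+\frac1{200}+\frac1\beta$ in (ii). Inequality (\ref{eq:slack}) has room for this extra term, so Theorem \ref{thm:slow}(a) applies to it. Let $\pi_S'$ be its posterior.

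Draw $w\sim\pi_S$. The law of $[w]$ is within a factor $e^2$ of $\pi_S'$. Let $e_i$ be the edge of the cell of $w$ that has direction $i$ and contains $[w]$. The density of $\pi_S$ varies by a bounded factor in a cell, so
\[
\pr[e_i=\{v,v'\}]\le C\min\{\pi_S'(v),\pi_S'(v')\}.
\]
For a function $F$ on the grid, let $\nabla_iF$ be its increment along $e_i$, and let $f(w)=\E[F([w])\,|\,w]$. Then $\partial_if(w)=\E[\nabla_iF\,|\,w]/h$. Let $C_P$ be the Poincar\'e constant of $\pi_S$. The law of total variance and the Efron--Stein inequality give
\[
\Var\,F([w])\le(C_P/h^2+1)\sum_i\E(\nabla_iF)^2.
\]
The sum is at most $Cm$ times the Dirichlet form of the finite chain. Hence $\trel\le Cm^2G^2(C_P+1)$.
\end{proof}

\section{The two-level construction}\label{app:multi}

We prove Theorem \ref{thm:multi} with errors $O(\delta)$, which suffices after rescaling $\delta$. Set
\[
b=100n_0,\qquad N=\lfloor n/b\rfloor,\qquad\Lambda=\log(100b(D+3)),\qquad k=\lceil4p\log(8p)\rceil,
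\]
\[
T=\lceil Ck^2\log(1/\delta)\rceil,\qquad H=\log\frac{8(T+p)}\delta,\qquad\Gamma=2000\,pHb\Lambda(D+5).
\]
Take $\kappa\ge1000\,\Gamma\Lambda(D+5)$ to be a sufficiently large polynomial in $s$ and $\log\frac1\delta$.

\subsection*{The net and its excess risk bound}

The first layer is $w_1=(\theta^0,\theta^1,\sigma)$. It consists of two \emph{registers} in $\{\pm1\}^p$ and a one-bit \emph{switch} $\sigma$, read as an element of $\{0,1\}$. The register $\theta^\sigma$ is \emph{active} and the other is \emph{idle}.

The second layer $v$ has a slot $(u_j,o_j,o_j')\in\{\pm1\}^{D+1}\times\{\pm1\}^2$ for each tag $j$. A slot is \emph{flagged} if $(o_j,o_j')=(1,-1)$. Divide the first $bN$ slots into $N$ blocks of size $b$. Let $\Dec_g(v)\in\{\pm1\}^p$ be the output of $A$ on the vectors $u_j$ of the first $n_0$ flagged slots of block $g$. If there are too few flagged slots, let it be a fixed vector. For $z=(t,x,y)$, define
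\[
r(v,z)=\langle u_t,(x,y)\rangle+o_t+o_t'-\frac1{2n}\sum_{j=1}^n(o_j+3o_j'),
\]
\begin{equation}\label{eq:loss}
\ell((w_1,v),z)=\frac12+\frac14\one[f_{\theta^\sigma}(x)\ne y]-\frac{\Gamma\,r(v,z)}{\beta(D+5)}-\frac H{\beta N}\sum_{g=1}^N\langle\theta^0+\theta^1,\Dec_g(v)\rangle.
\end{equation}
Since $|r|\le D+5$, the last two terms together have absolute value at most $\alpha=2\Gamma/\beta\le1/400$.

To see that (\ref{eq:loss}) is the $\ell_1$ loss of a net, let $\ell^\pm$ be its values for $y=\pm1$. Each is a fixed affine combination of the outputs of a polynomial-size Boolean circuit in the weights and the input. A ReLU net with frozen weights computes such a circuit exactly, with the trainable bits entering as biases in two designated layers. Let the net have the two outputs
\[
h_1=\tfrac12(1+\ell^--\ell^+)\in[0,1],\qquad h_2=\tfrac12(\ell^-+\ell^+-1)\ge0.
\]
Their $\ell_1$ distance from the label vector $(\one[y=1],0)$ is exactly (\ref{eq:loss}). Thresholding $h_1$ at $1/2$ gives the classifier $f_{\theta^\sigma}$.

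Choose
\[
a_2=\frac{\Gamma}{\beta n\Lambda(D+5)}\le\frac1{2\beta},\qquad a_1=\frac1\beta-a_2.
\]
The four terms of (\ref{eq:chained}) are at most
\[
\frac{2p+1}\beta,\qquad \frac\beta{4n},\qquad \frac\Gamma\beta,\qquad \frac{2\Gamma\Lambda(D+5)}\beta,
\]
respectively. This proves Theorem \ref{thm:multi}(a).

\subsection*{The training set}

Call a tag a \emph{singleton} if it occurs exactly once in $S$. Call a block \emph{good} if it has at least $n_0$ singleton tags and $A$ returns $\theta$ on the examples of the first $n_0$ of them.

Suppose first that the sample size is Poisson with mean $n$. The tags then have independent counts with means in $[1/3,3]$, so each is a singleton with probability at least $1/7$. By a Chernoff bound, a block has $n_0$ singletons with probability at least $0.99$. Given the counts, their inputs are independent with laws in $\mathcal P$. So the blocks are independently good with probability at least $0.98$, and fewer than $0.95N$ are good with probability at most $e^{-cN}$.

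Conditioning on sample size $n$ multiplies this bound by at most $3\sqrt n$, and the result is below $\delta$ for $n\ge\kappa$. From now on, fix a training set with at least $0.95N$ good blocks.

\subsection*{The inner level}

Let $\lambda=H/(\beta a_2N)$. Since $N\ge n/(2b)$, we have $p\lambda\le1/1000$. By (\ref{eq:two}) and (\ref{eq:loss}),
\begin{equation}\label{eq:inner}
P_S^\star(v|w_1)\propto\nu(v)\prod_{g=1}^Ne^{\lambda\langle\theta^0+\theta^1,\Dec_g(v)\rangle},\qquad
\nu(v)\propto e^{\Lambda\sum_ir(v,Z_i)}.
\end{equation}
If tag $j$ occurs $n_j$ times, then
\[
\sum_ir(v,Z_i)=\sum_j\Big[\Big\langle u_j,\sum_{i:\,t_i=j}(x_i,y_i)\Big\rangle+o_j\big(n_j-\tfrac12\big)+o_j'\big(n_j-\tfrac32\big)\Big].
\]
So $\nu$ is a product measure. A bit whose coefficient in this sum has absolute value at least $1/2$ disagrees with the sign of that coefficient with probability at most $e^{-\Lambda}$. Hence, with $\nu$-probability at least $0.99$, the flagged slots of a block are exactly its singletons and hold their examples. For a good block this implies $\Dec_g=\theta$.

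Under (\ref{eq:inner}) the blocks are independent, and the law of each is within a factor $e^{4p\lambda}$ of its law under $\nu$. In particular, the expected fraction of blocks that decode $\theta$ is at least $0.95\cdot0.98>0.93$.

The inner proposal stays put with probability $1/2$ and otherwise flips a uniformly chosen one of the $B=n(D+3)$ bits. Consider the continuous-time version, in which each bit is proposed at rate one. For $\nu$, it is a product of two-state chains, each with spectral gap at least one. The tilt in (\ref{eq:inner}) changes the unnormalized weights and flows of a block by factors in $[e^{-2p\lambda},e^{2p\lambda}]$. Each block therefore has gap at least $e^{-4p\lambda}\ge1/2$, and so does their product.

The lazy discrete chain thus has gap at least $1/(4B)$. Every state has stationary probability at least $2^{-B}\exp(-2n\Lambda(D+5)-4p\lambda N)$. So there is $T'=\mathrm{poly}(n)$ such that, from every start and for every $w_1$, the inner chain after $T'$ or more steps is within total variation
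\[
\delta'=\frac{\delta}{4T(2p+2)}
\]
of $P_S^\star(\cdot|w_1)$.

Call $v$ \emph{reliable} if at least $3N/4$ blocks decode $\theta$.

\begin{lemma}\label{lem:reliable}
Fix $w_1$ and $w_1'$. Start from $v_0\sim P_S^\star(\cdot|w_1)$ and run the inner chain for $w_1'$. Each iterate, including $v_0$, is unreliable with probability at most $e^{-N/16}$.
\end{lemma}

\begin{proof}
Condition on which block is addressed at each step. The blocks then remain independent. Initially each has density at most $e^{8p\lambda}$ with respect to its stationary law for $w_1'$, and its Markov kernel preserves this bound. Its density with respect to its law under $\nu$ is therefore at most $e^{12p\lambda}\le2$. So a good block decodes $\theta$ with probability at least $0.98$. Hoeffding's inequality gives the bound $e^{-2(0.93-0.75)^2N}\le e^{-N/16}$.
\end{proof}

Now run the multilevel Metropolis algorithm for $T$ iterations. Given the history before an iteration, its last inner state is within $\delta'$ of stationarity. The next outer state may depend on that inner run, but it has at most $2p+2$ possible values. Apply Lemma \ref{lem:reliable} to each of them and take a union bound. All inner states after the first iteration are then reliable, except with probability
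\[
T(2p+2)\big(\delta'+T'e^{-N/16}\big)\le\delta.
\]

\subsection*{The outer level}

Call the flip of a register bit \emph{correcting} if it makes that bit agree with $\theta$, and \emph{spoiling} otherwise. Let $e_S(w_1)$ be the training error of the active register. It is zero when that register equals $\theta$.

\emph{The posterior.} By (\ref{eq:two}),
\[
P_S^\star(w_1)\propto e^{-\beta e_S(w_1)/4}\,\Xi(\theta^0,\theta^1)^{\beta a_2},
\]
where $\Xi$ is the normalizing constant of (\ref{eq:inner}). A correcting flip in coordinate $i$ multiplies $\Xi$ by
\[
\E_{P_S^\star(\cdot|w_1)}\exp\Big(2\lambda\theta_i\sum_g\Dec_g(v)_i\Big)\ge e^{\lambda N},
\]
by Jensen's inequality. It therefore multiplies $\Xi^{\beta a_2}$ by at least $e^H$. The states with $(\theta^0,\theta^1)\ne(\theta,\theta)$ thus have total mass at most $(1+e^{-H})^{2p}-1\le\delta$, and the two remaining states have equal mass. This proves Theorem \ref{thm:multi}(b).

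\emph{The algorithm.} The outer proposal flips the switch with probability $1/k$, and otherwise flips a uniformly chosen register bit. Let $\Delta e$ be the proposed change in $e_S$. For reliable $v$ we have $\theta_i\sum_g\Dec_g(v)_i\ge N/2$ for all $i$. So when the inner states are reliable, the ratio (\ref{eq:ratio}) is
\begin{equation}\label{eq:cases}
\begin{cases}
\text{at least }e^{H-\beta\Delta e/4}&\text{for a correcting flip},\\
\text{at most }e^{-H-\beta\Delta e/4}&\text{for a spoiling flip},\\
\text{equal to }e^{-\beta\Delta e/4}&\text{for a flip of the switch}.
\end{cases}
\end{equation}
Three facts follow.
\begin{enumerate}[(1)]
\item A correcting flip of the idle register is always accepted.
\item If the idle register equals $\theta$, a flip of the switch is always accepted.
\item A spoiling flip of the idle register, or of an active register equal to $\theta$, is accepted with probability at most $e^{-H}$.
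\end{enumerate}
Since $4Te^{-H}\le\delta$, at a cost $\delta$ in probability we may assume that no flip of the third kind is accepted.

Divide the iterations after the first into epochs of length $2k+1$. Call an epoch \emph{complete} if its middle proposal is the switch, and if its first $k$ proposals and its last $k$ proposals each consist of register bits and cover all $2p$ of them. Epochs are independently complete, with probability at least
\[
\frac1k\Big((1-1/k)^k\big(1-2pe^{-k/(2p)}\big)\Big)^2\ge\frac1{64k}.
\]
In a complete epoch, the idle register becomes $\theta$, it then becomes active, and the other register becomes $\theta$. Both registers stay there afterwards. By the choice of $T$, a complete epoch occurs in the first $T/2$ iterations with probability at least $1-\delta$.

From then on, every proposed flip of the switch is accepted. The proposals in the second half of the run are independent of the first half, so they bring $\sigma$ within $\delta$ of uniform. Thus the outer state at iteration $T$ is within $O(\delta)$ of $P_S^\star(w_1)$. Given that state, the last inner state is within $\delta'$ of $P^\star_S(\cdot|w_1)$. The algorithm evaluates $L_S$ at $O(TT')$ points. This proves Theorem \ref{thm:multi}(c). \qed

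\begin{proof}[Proof of Proposition \ref{prop:cold}]
Use the same construction for parities, with $\delta$ a small constant, but take $\Gamma=n\Lambda(D+5)$. Then $a_2=1/\beta$ and $a_1=0$, so (\ref{eq:two}) is the ordinary Gibbs posterior. Since $\Lambda=O(\log D)$, the hypothesis on $\beta$ gives $\alpha\le1/400$, and the scheme is adequate with $\ell_0=\frac12-\alpha$. Equation (\ref{eq:inner}) holds with $\lambda=H/N\le1/(1000p)$.

Run the ordinary Metropolis chain that makes an outer proposal with probability $\xi=\delta/(TT')$ and an inner proposal otherwise, for $\lceil2T/\xi\rceil$ steps. Except with probability $O(\delta)$, there are between $T$ and $4T$ outer proposals, with at least $T'$ inner steps before the first, between any two, and after the last.

Condition on such a schedule. By inner mixing and Lemma \ref{lem:reliable}, the inner state is reliable at every outer proposal, except with probability $O(\delta)$. The acceptance ratios then satisfy (\ref{eq:cases}). The analysis of the outer level shows that the final state is within $O(\delta)$ of the posterior, from every start.
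\end{proof}

\end{document}
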